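\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\amin}{\underline{\alpha}}
\newcommand{\amax}{\overline{\alpha}}

\begin{document}
\title{The Unconstrained Scalarization Proximal Point Method:\\ Convergence for Almost Every Weight with Convex Transformable or Two Pseudoconvex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
The linear scalarization proximal point method for quasiconvex multiobjective minimization owes its convergence to a constraint that forces every objective to decrease. We remove this constraint. The weights are fixed, the proximal parameters are bounded above and away from zero, and each step lowers the regularized weighted sum. For any number of nonnegative, lower semicontinuous, convex transformable objectives, we prove that for almost every weight vector every bounded sequence of iterates converges to a Pareto optimal point. No smoothness or Kurdyka--\L ojasiewicz property is assumed. The same conclusion holds for two nonnegative pseudoconvex objectives with locally Lipschitz gradients. For more such objectives the objective vectors converge, and so do the iterates under a rank condition. For bounded convex transformable objectives on a bounded domain, random weights and exact steps give an $\varepsilon$-stationary point in $O(1/\varepsilon)$ expected iterations, independently of the dimension. Finally, we show that exceptional weights exist, and we construct two $C^\infty$ quasiconvex functions on the plane for which the method fails to converge, from suitable starting points, for every positive unit weight vector.

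\medskip
\noindent{\bf Keywords:} Multiobjective minimization, quasiconvex functions, linear scalarization, proximal point methods, generic convergence, Fej\'er convergence, porosity.

\section{Introduction}

We study the problem
\begin{equation}\label{prob}
\min\{F(x):x\in\R^n\},\qquad F=(F_1,\dots,F_m),
\end{equation}
where the functions $F_i:\R^n\to[0,+\infty]$ are lower semicontinuous and quasiconvex. Such problems arise in demand theory and in location theory. For $z\in\R^m_{++}$ we write $f_z=\sum_i z_iF_i$.

Papa Quiroz, Apolin\'ario, Villacorta and Oliveira \cite{PAVO} solve (\ref{prob}) by proximal steps on weighted sums, restricted to the set $\Omega_k=\{x:F(x)\preceq F(x^k)\}$. A sum of quasiconvex functions need not be quasiconvex, and it is the restriction that makes their sequence Fej\'er convergent. It also adds $m$ nonlinear constraints to each subproblem. In their conclusion they propose, for this reason, the unconstrained iteration
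\begin{equation}\label{unc}
0\in\hat\partial\Big(f_{z_k}+\frac{\alpha_k}{2}\|\cdot-x^k\|^2\Big)(x^{k+1}),
\end{equation}
and they do not analyze it for quasiconvex objectives. With alternating weights, (\ref{unc}) oscillates already for $F(x)=(x^2,(x-1)^2)$. We therefore fix $z_k=z$, and we ask that $x^{k+1}$ be no worse than $x^k$ in the subproblem. This is the classical proximal point method applied to $f_z$, a function that may have saddle points, several local minima and continua of critical points.

The closest earlier results are the following.
\begin{itemize}
\item Bonnel, Iusem and Svaiter \cite{BIS} introduced the vector proximal method with the sets $\Omega_k$ for convex problems. Apolin\'ario, Papa Quiroz and Oliveira \cite{APO} treated locally Lipschitz quasiconvex problems, keeping $\Omega_k$.
\item The scalar proximal point method converges when the minimized function is quasiconvex and has a minimizer \cite{GM}. Recent work treats quasar-convex functions, whose stationary points are all global minimizers \cite{Ahook}. Neither property holds for $f_z$ in general.
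\item Attouch and Bolte \cite{AB} and Attouch, Bolte and Svaiter \cite{ABS} proved convergence of bounded sequences under the Kurdyka--\L ojasiewicz (KL) property. This property can fail even for smooth convex functions \cite{BDLM}. Taking all the $F_i$ equal to such a function shows that no choice of weights restores it.
\item Drusvyatskiy and Lewis \cite{DL} used Minty's parametrization to prove nondegeneracy for almost every linear perturbation of a convex or lower-$C^2$ function. See \cite{DIL} for semi-algebraic problems, and \cite{CC} for complexity bounds under random perturbations. A linear perturbation has $n$ free parameters. Here there are only $m$, and the critical points of $f_z$ may be degenerate and nonisolated for every $z$.
\end{itemize}

We show that these $m$ parameters are nevertheless enough for convergence. In the following summary the proximal parameters lie in a compact subset of $(0,\infty)$, and ``almost every'' refers to a null set of weights that depends only on $F$.
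\begin{enumerate}
\item Suppose the objectives are convex transformable (assumption $\bf(A_2)$ below). They may be nonsmooth and may include convex constraints. For almost every $z$, each sequence either tends to infinity in norm or converges to a Pareto optimal point $\bar x$. In the second case $f_z(x^k)-f_z(\bar x)=o(1/k)$, as for a convex function. Summable errors are allowed (Theorem \ref{thm:nonsmooth}).
\item Suppose the objectives are pseudoconvex with locally Lipschitz gradients. For almost every $z$ and every bounded sequence, $F(x^k)$ converges to a Pareto optimal value. The iterates converge if $m=2$, or if the Jacobian has rank $m-1$ at a cluster point, or if one objective is strictly quasiconvex (Theorem \ref{thm:smooth}).
\item For bounded convex transformable objectives on a bounded domain, exact steps and uniformly random weights, the expected number of steps with residual above $\varepsilon$ is $O(1/\varepsilon)$, with a constant independent of $n$ (Theorem \ref{thm:rate}). The descent inequality alone gives $O(1/\varepsilon^2)$.
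\item In the first two results ``almost every'' cannot be replaced by ``every''. Nor can their hypotheses be weakened to quasiconvexity, even for $C^\infty$ functions and $m=n=2$ (Theorem \ref{thm:counter}).
\end{enumerate}

The usual Fej\'er argument compares an iterate with a fixed cluster point $\bar x$. For $f_z$ this produces an error of order $\|F(x^k)-F(\bar x)\|^2$ with the wrong sign. Our main idea is to compare the iterate with a critical point of a \emph{different} scalarization $f_{z'}$, where $z'$ is chosen according to the current objective vector. This removes the error, at a cost proportional to the distance from the new reference point to $\bar x$. An estimate on the porosity of sets shows that, for almost every $z$, these distances are summable over dyadic scales.

Section 2 collects the tools and Section 3 states the assumptions. Section 4 presents the algorithm and its convergence. Section 5 bounds the expected number of iterations, Section 6 gives the counterexamples, and Section 7 concludes.

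\section{Preliminaries}

\subsection{Definitions and notation}

We write $u\preceq u'$ if $u_i\le u_i'$ for all $i$, and $\operatorname{dom}F$ for the set where all the $F_i$ are finite. A point $\bar x\in\operatorname{dom}F$ is \emph{Pareto optimal} if $F(y)\preceq F(\bar x)$ implies $F(y)=F(\bar x)$. For real $a$ we put $a^\pm=\max\{\pm a,0\}$.

The Fr\'echet subdifferential $\hat\partial f(x)$ consists of the vectors $v$ with $f(y)\ge f(x)+\la v,y-x\ra+o(\|y-x\|)$. The limiting subdifferential $\partial f(x)$ consists of the limits of vectors $v_l\in\hat\partial f(x_l)$ with $x_l\to x$ and $f(x_l)\to f(x)$; see \cite{RW}. We call $(x,z)$ a \emph{critical pair} if $z\in\R^m_{++}$ and $0\in\partial f_z(x)$. Since the $F_i$ are lower semicontinuous and the weights are positive,
\begin{equation}\label{lsc}
x_l\to x,\quad f_z(x_l)\to f_z(x)<\infty\quad\Longrightarrow\quad F(x_l)\to F(x).
\end{equation}

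A differentiable quasiconvex function $g$ satisfies $\la\nabla g(x),y-x\ra\le0$ whenever $g(y)\le g(x)$. It is \emph{pseudoconvex} if this inequality is strict whenever $g(y)<g(x)$. In that case its gradient vanishes only at global minimizers. A function $g$ is \emph{strictly quasiconvex} if $g(x)<\max\{g(a),g(b)\}$ whenever $a\ne b$ and $x$ lies strictly between $a$ and $b$.

\subsection{Minty's parametrization}

The next lemma is a standard use of Minty's change of variables \cite{Minty}; compare \cite{DL}. Fix $C>0$ and $s\in\{-1,1\}$. For $u,z,u',z'\in\R^m$ put $p=4Cu-sz$ and $p'=4Cu'-sz'$. Then
\begin{equation}\label{minty}
8Cs\la z-z',u-u'\ra=16C^2\|u-u'\|^2+\|z-z'\|^2-\|p-p'\|^2.
\end{equation}

\begin{lemma}\label{lem:minty}
Let $M\subset\R^m\times\R^m$ satisfy $s\la z-z',u-u'\ra\le C\|u-u'\|^2$ for all $(u,z),(u',z')\in M$. There is a Lipschitz map $\Pi:\R^m\to\R^m$ with $\Pi(4Cu-sz)=z$ on $M$. For almost every $z$ and every $\bar p\in\Pi^{-1}(z)$, there is $\gamma\in(0,1]$ such that
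\[
\|\Pi(p)-z\|\ge\gamma\|p-\bar p\|\quad\text{for all $p$ near $\bar p$.}
\]
In particular, $\{u:(u,z)\in M\}$ is countable for almost every $z$.
\end{lemma}
\begin{proof}
By (\ref{minty}), $\|z-z'\|\le\|p-p'\|$ on $M$. So $z$ is a Lipschitz function of $p$, and we extend this function to $\R^m$. By Rademacher's theorem and the area formula \cite{EG}, the image of the set where $\Pi$ has no invertible derivative is null. For $z$ outside this image the inequality holds, so $\Pi^{-1}(z)$ is discrete.
\end{proof}

\subsection{Porous scales}

Let $S\subset\R^m$ be compact, $p\in S$ and $0<\epsilon<1$. An integer $j\ge0$ is an \emph{$\epsilon$-porous scale} of $S$ at $p$ if some $y$ with $\|y-p\|\le2^{-j}$ satisfies $\operatorname{dist}(y,S)>\epsilon2^{-j}$. Let $h_{S,\epsilon}(p)$ be the number of such scales. This is a lower semicontinuous function of $p$. The following bound is a form of the classical estimate for the Marcinkiewicz integral \cite{FS}.

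\begin{lemma}\label{lem:por}
For each ball $B\subset\R^m$, each $\epsilon\in(0,1)$ and each $q\in(1,\infty)$, the integrals $\int_S h_{S,\epsilon}^q$ are bounded uniformly over all nonempty compact sets $S\subset B$.
\end{lemma}
\begin{proof}
Below, $c$ denotes constants independent of $S$. Let $d=\operatorname{dist}(\cdot,S)$, let $B'$ be $B$ with its radius increased by $2$, and for $p\in S$ put
\[
I(p)=\int_{B'\setminus S}\frac{d(y)}{\|y-p\|^{m+1}}\,dy.
\]
A porous scale $j$ gives a ball of radius $\epsilon2^{-j-1}$ on which
$\epsilon2^{-j-1}\le d(y)\le\|y-p\|\le2^{1-j}$.
This ball contributes to $I(p)$ at least a positive constant depending only on $m$ and $\epsilon$. Each $y$ satisfies these inequalities for at most $3+\log_2(1/\epsilon)$ values of $j$. Hence $h_{S,\epsilon}\le cI$.

Let $g\ge0$ be supported in $S$, and let $\mathcal Mg$ be its Hardy--Littlewood maximal function. Splitting the inner integral below into dyadic shells gives
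\[
\int_S gI=\int_{B'\setminus S}d(y)\int_{\|p-y\|\ge d(y)}\frac{g(p)}{\|p-y\|^{m+1}}\,dp\,dy
\le c\int_{B'}\mathcal Mg\le c\|g\|_{L^{q/(q-1)}}.
\]
The last step uses H\"older's inequality and the maximal theorem. By duality, $\|I\|_{L^q(S)}\le c$.
\end{proof}

\section{The Problem}

Throughout the paper we assume:
\begin{description}
\item[$\bf(A_1)$] Each $F_i:\R^n\to[0,+\infty]$ is lower semicontinuous and quasiconvex, and $\operatorname{dom}F\ne\emptyset$.
\end{description}
The sets $X_R=\{x:\|x\|\le R,\ F_i(x)\le R\text{ for all }i\}$ are then compact and convex. Each convergence theorem uses one of the following further assumptions.
\begin{description}
\item[$\bf(A_2)$] (Convex transformable objectives.) For each $R>0$ there is $\kappa>0$ such that all the functions $\exp(\kappa F_i)$ are convex on $X_R$.
\item[$\bf(A_3)$] (Smooth pseudoconvex objectives.) Each $F_i$ is finite and pseudoconvex, with a locally Lipschitz gradient.
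\end{description}

Assumption $\bf(A_2)$ is a local form of Avriel's $r$-convexity \cite{Avriel}. It holds if $F_i=\phi_i\circ G_i$ on a closed convex set and $F_i=+\infty$ elsewhere, where $G_i$ is convex and continuous and $\phi_i$ is $C^2$ with $\phi_i'>0$. Indeed, $\exp(\kappa\phi_i)$ is convex and increasing on a given compact interval once $\kappa\ge-\phi_i''/(\phi_i')^2$ there. Examples are location costs $\phi_i(\|x-a_i\|)$ in arbitrary norms, and the functions $1-e^{-\|x\|^2}$ and $\|x-a\|^2$ of the numerical example in \cite{PAVO}. The assumption also allows discontinuous objectives. The algorithm never uses $\kappa$ or the $\phi_i$.

\section{The unconstrained algorithm}

Fix $z\in\R^m_{++}$, parameters $0<\amin\le\alpha_k\le\amax$, and errors $e^k\in\R^n$ with $\sum_k\|e^k\|<\infty$.

\medskip\noindent{\bf USPP Algorithm}
\begin{description}
\item[Initialization:] Choose $x^0\in\operatorname{dom}F$.
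\item[Main step:] Given $x^k$, find $x^{k+1}$ such that
\begin{gather}
e^k\in\hat\partial\Big(f_z+\frac{\alpha_k}{2}\|\cdot-x^k\|^2\Big)(x^{k+1}),\label{step}\\
f_z(x^{k+1})+\frac{\alpha_k}{2}\|x^{k+1}-x^k\|^2\le f_z(x^k).\label{desc}
\end{gather}
\end{description}
Individual objectives may increase along the sequence. Multiplying $z$, $\alpha_k$ and $e^k$ by the same positive number does not change the algorithm. Our convergence theorems therefore also hold for almost every positive \emph{unit} vector $z$, the normalization used in \cite{PAVO}.

\subsection{Existence of the iterates and basic estimates}

The function in (\ref{step}) is proper, lower semicontinuous and coercive. Any of its minimizers satisfies (\ref{step}) and (\ref{desc}) with $e^k=0$, so the algorithm can always be run. Since $z_iF_i(x^k)\le f_z(x^0)$, the sequence $\{F(x^k)\}$ is bounded. So is $\{x^k\}$ if one objective is coercive.

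The values $f_z(x^k)$ decrease to a limit $\bar f\ge0$. By (\ref{step}) and (\ref{desc}),
\begin{equation}\label{vk}
v^k:=e^k+\alpha_k(x^k-x^{k+1})\in\hat\partial f_z(x^{k+1}),\qquad
f_z(x^k)-f_z(x^{k+1})\ge\frac{\|v^k-e^k\|^2}{2\amax}.
\end{equation}
Hence $\sum_k\|v^k\|^2<\infty$ and $\|x^{k+1}-x^k\|\to0$.

\subsection{A local Fej\'er property}

\begin{lemma}\label{lem:fejer}
Let $\bar x$ be a cluster point of $\{x^k\}$ and let $r>0$. Put $a_k=\la v^k,x^{k+1}-\bar x\ra$ and $K=\{k:\|x^{k+1}-\bar x\|\le r\}$. If $\sum_{k\in K}a_k^-<\infty$, then $x^k\to\bar x$ and $\sum_ka_k^+<\infty$.
\end{lemma}
\begin{proof}
Put $\beta_k=2(a_k^-+r\|e^k\|)/\amin$ for $k\in K$, and $\beta_k=0$ otherwise. This sequence is summable. Expanding $\|x^k-\bar x\|^2$ and using (\ref{vk}) gives
\begin{equation}\label{fejer}
\|x^{k+1}-\bar x\|^2+\frac{2}{\amax}\,a_k^+\le\|x^k-\bar x\|^2+\beta_k\qquad(k\in K).
\end{equation}
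Given $0<\rho<r/2$, choose $k_0$ such that $\|x^{k_0}-\bar x\|^2+\sum_{k\ge k_0}\beta_k\le\rho^2$ and all later steps have length at most $r/2$. By induction, every $k\ge k_0$ belongs to $K$ and satisfies $\|x^{k+1}-\bar x\|\le\rho$. Thus $x^k\to\bar x$. Summing (\ref{fejer}) gives the last assertion.
\end{proof}

\subsection{Convergence for almost every weight}

We first isolate the inequalities that are common to the cases $\bf(A_2)$ and $\bf(A_3)$.

\begin{definition}\label{def:window}
Let $X\subset\operatorname{dom}F$ be a compact set on which $F$ is bounded, and let $Z\subset\R^m_{++}$ be bounded. We call $X\times Z$ a \emph{window} if there are $C>0$ and $s\in\{-1,1\}$ with the following property. Let $(x,z),(x',z')\in X\times Z$ with $(x',z')$ critical, let $v\in\partial f_z(x)$, and put $\Delta=F(x)-F(x')$. Then for some $\theta\in[1/2,2]$,
\begin{align}
\theta\la v,x-x'\ra&\ge s\la z-z',\Delta\ra-C(\|\Delta\|^2+\|v\|^2),\label{W1}\\
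\theta\la v,x-x'\ra&\ge\la z,\Delta\ra-C(\|\Delta\|^2+\|v\|^2)\qquad\text{if }z=z'.\label{W2}
\end{align}
\end{definition}

Fix a window and put $p(x,z)=4CF(x)-sz$. By (\ref{minty}) and (\ref{W1}),
\begin{equation}\label{W3}
\theta\la v,x-x'\ra\ge\frac{\|z-z'\|^2-\|p(x,z)-p(x',z')\|^2}{8C}-C\|v\|^2.
\end{equation}
So a critical pair with nearly the same parameter $p$ as the iterate, but a different weight, is a good reference point. The next proposition supplies such pairs close to a given critical point.

\begin{proposition}\label{prop:generic}
Let $X\times Z$ be a window. There is a null set $E\subset\R^m$ with the following property. If $(\bar x,z)\in X\times Z$ is critical, $z\notin E$ and $\bar p=p(\bar x,z)$, then there are $\gamma\in(0,1]$, an integer $j_0$ and a summable sequence $\{N_j\}_{j\ge j_0}$ such that:
\begin{enumerate}
\item[(i)] Every critical pair $(x',z')\in X\times Z$ with $\|p(x',z')-\bar p\|\le2^{1-j_0}$ satisfies
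\[
\|z'-z\|\ge\gamma\|p(x',z')-\bar p\|.
\]
\item[(ii)] If $j\ge j_0$ and $\|y-\bar p\|\le2^{-j}$, there is a critical pair $(x',z')\in X\times Z$ with
\[
\|p(x',z')-y\|\le\frac{\gamma}{8}\,2^{-j},\qquad\|x'-\bar x\|\le N_j.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
By (\ref{W1}) with $v=0$, Lemma \ref{lem:minty} applies to the set of all $(F(x),z)$ with $(x,z)$ critical in the window. It gives a Lipschitz map $\Pi$ and a null set $E_0$ outside of which (i) holds, for some $\gamma$ and all large $j_0$.

For a closed dyadic cube $Q\subset\R^n$, let $S_Q$ be the closure of
\[
\{p(x,z):(x,z)\in X\times Z\text{ is critical and }x\in Q\}.
\]
All these sets lie in one ball. Fix $\epsilon\in(0,1)$. If $Q$ has side $2^{-l}$, Lemma \ref{lem:por} with $q=2n+2$ and Chebyshev's inequality show that
\[
\{p\in S_Q:h_{S_Q,\epsilon}(p)>2^{l/2}\}
\]
has measure $O(2^{-l(n+1)})$. Only $O(2^{ln})$ cubes of this size meet $X$, so the union $U_{l,\epsilon}$ of these sets has measure $O(2^{-l})$. By the Borel--Cantelli lemma, $\limsup_l U_{l,\epsilon}$ is null. Let $U$ be the union of these null sets over rational $\epsilon$. Since $\Pi$ is Lipschitz, $E=E_0\cup\Pi(U)$ is null.

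Let $(\bar x,z)$ be as in the statement. Then $\bar p\notin U$, because $\Pi(\bar p)=z$. Take a rational $\epsilon\in(0,\gamma/8)$, and for each $l$ a dyadic cube $Q_l\ni\bar x$ of side $2^{-l}$. Let $P_l$ be the set of $\epsilon$-porous scales of $S_{Q_l}$ at $\bar p$. There is $l_0$ such that $P_l$ has at most $2^{l/2}$ elements for all $l\ge l_0$.

Choose $j_0\ge l_0$ large enough for (i), and larger than every element of $P_{l_0}$. For $j\ge j_0$, let $l(j)$ be the largest $l\in[l_0,j]$ with $j\notin P_l$. Then (ii) holds with $x'\in Q_{l(j)}$ and $N_j=\sqrt n\,2^{-l(j)}$. If $l(j)=l$, then either $j=l$ or $j\in P_{l+1}$. Therefore
\[
\sum_jN_j\le\sqrt n\sum_{l\ge l_0}2^{-l}\big(1+2^{(l+1)/2}\big)<\infty.\qedhere
\]
\end{proof}

We say that $\{x^k\}$ is \emph{value-continuous} if $x^{k_l}\to y$ implies $F(x^{k_l})\to F(y)$. In that case, by (\ref{vk}), every cluster point $y$ satisfies $0\in\partial f_z(y)$ and $f_z(y)=\bar f$.

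\begin{proposition}\label{prop:conv}
Let $X\times Z$ be a window and let $z\in Z\setminus E$, with $E$ as in Proposition \ref{prop:generic}. Let $\{x^k\}$ be a value-continuous sequence generated by the {\bf USPP} algorithm. Suppose it has a cluster point $\bar x$ such that all iterates in some neighborhood of $\bar x$ belong to $X$. Then $x^k\to\bar x$ and
\begin{equation}\label{sum}
\sum_k\Big(f_z(x^k)-f_z(\bar x)+\|F(x^k)-F(\bar x)\|^2\Big)<\infty.
\end{equation}
\end{proposition}
\begin{proof}
Since $X$ is closed, it contains $\bar x$ and all nearby cluster points. Let $\bar p,\gamma,j_0,N_j$ be given by Proposition \ref{prop:generic}.

\emph{Step 1: localization.} Let $y_l\to\bar x$ be cluster points. Then $f_z(y_l)=f_z(\bar x)$, so $F(y_l)\to F(\bar x)$ by (\ref{lsc}). Part (i) with $z'=z$ now gives $F(y_l)=F(\bar x)$ for large $l$. Hence, for small $r>0$, all cluster points within distance $r$ of $\bar x$ have the value $F(\bar x)$. We also take $r$ so small that the iterates within this distance belong to $X$. Define $K$ and $a_k$ as in Lemma \ref{lem:fejer}, and put
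\[
g_k=f_z(x^{k+1})-\bar f\ge0,\qquad
\tau_k=\|p(x^{k+1},z)-\bar p\|=4C\|F(x^{k+1})-F(\bar x)\|.
\]
By value-continuity, $\tau_k\to0$ along $K$. We discard finitely many indices and assume $\tau_k\le2^{-j_0}$.

\emph{Step 2: three kinds of steps.} For $k\in K$, inequality (\ref{W2}) with $x'=\bar x$ reads
\begin{equation}\label{base}
\theta a_k\ge g_k-\frac{\tau_k^2}{16C}-C\|v^k\|^2.
\end{equation}

(a) If $\tau_k^2\le8Cg_k$, then (\ref{base}) gives $a_k\ge g_k/4-2C\|v^k\|^2$.

(b) If $\tau_k^2>8Cg_k$ and $\gamma^2\tau_k^2\le32C^2\|v^k\|^2$, then $g_k$ and $\tau_k^2$ are $O(\|v^k\|^2)$. By (\ref{base}), so is $a_k^-$.

(c) In the remaining case, $\tau_k^2>8Cg_k$ and $\gamma^2\tau_k^2>32C^2\|v^k\|^2$. Let $j=j(k)$ satisfy $2^{-j-1}<\tau_k\le2^{-j}$. Apply (ii) with $y=p(x^{k+1},z)$. We obtain a critical pair $(x',z')$ with
\[
\|p(x',z')-y\|\le\gamma\tau_k/4,\qquad\|x'-\bar x\|\le N_j.
\]
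Then $3\tau_k/4\le\|p(x',z')-\bar p\|\le2^{1-j_0}$, so (i) gives $\|z'-z\|\ge3\gamma\tau_k/4$. By (\ref{W3}),
\[
\theta\la v^k,x^{k+1}-x'\ra\ge\frac{\gamma^2\tau_k^2}{16C}-C\|v^k\|^2\ge\frac{\gamma^2\tau_k^2}{32C}.
\]
With $b=\gamma^2/(64C)$ and $D=1+\operatorname{diam}X$, it follows that
\begin{equation}\label{typec}
a_k\ge b\tau_k^2-N_j\|v^k\|,\qquad\|v^k\|\ge b\tau_k^2/D.
\end{equation}

Put $w_k=N_{j(k)}\|v^k\|$ in case (c), and $w_k=0$ in the other cases. In all three cases we have shown that
\begin{equation}\label{all}
c_1(g_k+\tau_k^2)\le a_k+c_2\|v^k\|^2+w_k,
\end{equation}
with positive constants $c_1,c_2$ independent of $k$.

\emph{Step 3: $\{w_k\}$ is summable.} Let $K_j$ be the set of indices of kind (c) with $j(k)=j$. Since $\{N_j\}$ is summable, it suffices to bound $\sum_{k\in K_j}\|v^k\|$ uniformly in $j$. The indices with $\|v^k\|\le2\|e^k\|$ contribute at most $2\sum_k\|e^k\|$. For each of the other indices, (\ref{vk}) and (\ref{typec}) give
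\[
f_z(x^k)-f_z(x^{k+1})\ge\frac{\|v^k\|^2}{8\amax}\ge\frac{b\,4^{-j-1}}{8\amax D}\,\|v^k\|.
\]
Let $k_1$ be the first of these other indices. The total decrease of $f_z$ after step $k_1$ is $g_{k_1}<4^{-j}/(8C)$. Hence
\[
\sum_{k\in K_j}\|v^k\|\le2\sum_k\|e^k\|+\sup_k\|v^k\|+\frac{4\amax D}{bC}.
\]

Now (\ref{all}) shows that $\sum_{k\in K}a_k^-<\infty$. Lemma \ref{lem:fejer} gives $x^k\to\bar x$ and $\sum_ka_k^+<\infty$. Summing (\ref{all}) proves (\ref{sum}).
\end{proof}

\subsection{Convergence analysis I: nondifferentiable case}

\begin{theorem}\label{thm:nonsmooth}
Assume $\bf(A_1)$ and $\bf(A_2)$. There is a null set of weights, depending only on $F$, such that for every $z\in\R^m_{++}$ outside it and every sequence generated by the {\bf USPP} algorithm, one of the following holds:
\begin{enumerate}
\item[(i)] $\|x^k\|\to\infty$;
\item[(ii)] $\{x^k\}$ converges to a Pareto optimal point $\bar x$ with $0\in\partial f_z(\bar x)$, and (\ref{sum}) holds. In particular, $f_z(x^k)-f_z(\bar x)=o(1/k)$.
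\end{enumerate}
\end{theorem}
\begin{proof}
Fix $R$, and let $\kappa$ be the constant of $\bf(A_2)$ for $X_{R+1}$. Let $x,y\in X_{R+1}$ and $d=F(y)-F(x)$. Convexity of $\exp(\kappa F_i)$ gives, for $0<t<1$,
\[
F_i(x+t(y-x))-F_i(x)\le\frac1\kappa\log\big(1+t(e^{\kappa d_i}-1)\big)\le\frac t\kappa(e^{\kappa d_i}-1).
\]
Therefore every $v\in\hat\partial f_z(x)$ satisfies
\begin{equation}\label{exp}
\la v,y-x\ra\le\frac1\kappa\sum_iz_i\big(e^{\kappa(F_i(y)-F_i(x))}-1\big).
\end{equation}
By (\ref{lsc}), this extends to $v\in\partial f_z(x)$ when $x,y\in X_R$. If also $\|z\|\le R$, Taylor's formula gives a constant $L=L(R)$ such that
\begin{equation}\label{quad}
\la v,y-x\ra\le\la z,F(y)-F(x)\ra+L\|F(y)-F(x)\|^2.
\end{equation}

In the notation of Definition \ref{def:window}, we apply (\ref{quad}) at $x$ and at $x'$. This gives
\[
\la v,x-x'\ra\ge\la z,\Delta\ra-L\|\Delta\|^2,\qquad\la z',\Delta\ra\ge-L\|\Delta\|^2.
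\]
Thus $X_R\times\{z\in\R^m_{++}:\|z\|\le R\}$ is a window, with $s=1$, $\theta=1$ and $C=2L$. We exclude the union of the null sets of these windows over all positive integers $R$.

We next check value-continuity. Suppose that $x^{k_l+1}\to y$ and $F(x^{k_l+1})\to u$. Then $F(y)\preceq u$ by lower semicontinuity. Apply (\ref{exp}), for large $R$, with $x=x^{k_l+1}$ and $v=v^{k_l}$. In the limit,
\[
0\le\sum_iz_i\big(e^{\kappa(F_i(y)-u_i)}-1\big),
\]
which forces $u=F(y)$. Since $\{F(x^k)\}$ is bounded, the sequence is value-continuous.

If (i) fails, there is a cluster point $\bar x$. Choose an integer $R$ larger than $\|z\|$, $\|\bar x\|+1$ and $f_z(x^0)/\min_iz_i$. Proposition \ref{prop:conv} then gives $x^k\to\bar x$ and (\ref{sum}). The rate follows because a nonincreasing summable sequence is $o(1/k)$. Finally, if $F(y)\preceq F(\bar x)$, then (\ref{exp}) with $x=\bar x$, $v=0$ and $R$ large gives $F(y)=F(\bar x)$. So $\bar x$ is Pareto optimal.
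\end{proof}

\subsection{Convergence analysis II: differentiable case}

For pseudoconvex objectives we no longer assume a convexifying transformation. We still obtain windows, now with the opposite sign $s=-1$. We write $JF$ for the Jacobian of $F$.

\begin{lemma}\label{lem:smooth}
Assume $\bf(A_1)$ and $\bf(A_3)$. Let $(\bar x,\bar z)$ be a critical pair with $\nabla F_i(\bar x)\ne0$ for all $i$, and let $r=\operatorname{rank}JF(\bar x)$. There are a compact neighborhood $X\times Z$ of $(\bar x,\bar z)$ and $C>0$ such that:
\begin{enumerate}
\item[(i)] If $(x,z),(x',z')\in X\times Z$, $(x',z')$ is critical and $\operatorname{rank}JF(x')=r$, then
\[
\la z,\Delta\ra\ge-C(\|\Delta\|^2+\|v\|^2),\qquad\text{where }\Delta=F(x)-F(x'),\quad v=\nabla f_z(x).
\]
\item[(ii)] If $r=m-1$, then $X\times Z$ is a window with $s=-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that for each $\eta>0$, all $x,y$ close enough to $\bar x$ satisfy
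\begin{equation}\label{almost}
\la\nabla F_i(x),y-x\ra\le d_i+\eta|d_i|,\qquad d=F(y)-F(x).
\end{equation}
Let $w=\nabla F_i(\bar x)/\|\nabla F_i(\bar x)\|^2$. Near $\bar x$, the derivative of $F_i$ along $w$ is close to $1$. Hence there is $t$ with $F_i(y-tw)=F_i(x)$ and $t=(1+o(1))d_i$ as $x,y\to\bar x$. Quasiconvexity gives $\la\nabla F_i(x),y-tw-x\ra\le0$. So $\la\nabla F_i(x),y-x\ra\le(1+o(1))d_i$, which proves (\ref{almost}).

Renumber the objectives so that the first $r$ gradients are independent at $\bar x$, and let $G=(F_1,\dots,F_r)$. In suitable $C^1$ coordinates near $\bar x$, the map $G$ is a projection. Thus for $x,x'$ near $\bar x$ there are points $x^\sharp,\tilde x$ with
\[
G(x^\sharp)=G(x'),\qquad G(\tilde x)=G(x),\qquad\|x^\sharp-x\|+\|\tilde x-x'\|=O(\|\Delta\|).
\]
The gradients are locally Lipschitz and $\nabla f_{z'}(x')=0$, so
\begin{align}
\la z,F(x^\sharp)-F(x')\ra&=\la z,\Delta\ra+O(\|v\|\|\Delta\|+\|\Delta\|^2),\label{T1}\\
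\la z',F(x)-F(\tilde x)\ra&=\la z',\Delta\ra+O(\|\Delta\|^2).\label{T2}
\end{align}

(i) Let $d=F(x^\sharp)-F(x')$, so that $d_i=0$ for $i\le r$. Since $JF(x')$ has rank $r$, each $\nabla F_i(x')$ with $i>r$ is a combination of the first $r$ gradients. The coefficients are bounded uniformly for $x'$ near $\bar x$. Hence there is $\mu>0$, independent of $\eta$ and of the points chosen near $(\bar x,\bar z)$, for which we can find $\zeta\in\R^m_{++}$ with
\[
\sum_i\zeta_i\nabla F_i(x')=0,\qquad\zeta_i=z_i'-\mu\operatorname{sgn}d_i\quad(i>r).
\]
We apply (\ref{almost}) to the points $x'$ and $x^\sharp$, with $\eta$ small enough in terms of $\mu$ and $\bar z$:
\[
0=\sum_i\zeta_i\la\nabla F_i(x'),x^\sharp-x'\ra\le\sum_{i>r}\zeta_i(d_i+\eta|d_i|)\le\la z',d\ra-\frac\mu2\sum_i|d_i|.
\]
If $\operatorname{diam}Z\le\mu/2$, this gives $\la z,d\ra\ge0$. Now (i) follows from (\ref{T1}).

(ii) At every critical pair $(x',z')$ in a small neighborhood, the rank is at least $m-1$ by continuity and at most $m-1$ by criticality. So (i) applies. The vector $F(x)-F(\tilde x)$ has the form $(0,\dots,0,\delta)$. By (\ref{almost}),
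\[
\la v,x-\tilde x\ra\ge z_m(\delta-\eta|\delta|)=z_m'\delta/\theta,
\]
where $\theta\in[1/2,2]$ if $\eta$ and $Z$ are small. Using (\ref{T2}) and $\|\tilde x-x'\|=O(\|\Delta\|)$, we get
\[
\theta\la v,x-x'\ra\ge\la z',\Delta\ra-O(\|\Delta\|^2+\|v\|^2).
\]
For $z=z'$ this is (\ref{W2}). Writing $\la z',\Delta\ra=\la z,\Delta\ra-\la z-z',\Delta\ra$ and using (i) gives (\ref{W1}) with $s=-1$, after enlarging $C$.
\end{proof}

The condition $\operatorname{rank}JF=m-1$ is the rank assumption of Smale's theory of Pareto sets \cite{Smale}.

\begin{theorem}\label{thm:smooth}
Assume $\bf(A_1)$, $\bf(A_3)$ and $m\ge2$. There is a null set of weights, depending only on $F$, such that for every $z\in\R^m_{++}$ outside it and every bounded sequence generated by the {\bf USPP} algorithm, all cluster points are Pareto optimal and $\{F(x^k)\}$ converges. The sequence $\{x^k\}$ itself converges in each of the following cases:
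\begin{enumerate}
\item[(i)] $\operatorname{rank}JF(\bar x)=m-1$ at some cluster point $\bar x$;
\item[(ii)] $m=2$;
\item[(iii)] at least one $F_i$ is strictly quasiconvex.
\end{enumerate}
\end{theorem}
\begin{proof}
The sequence is value-continuous, so each cluster point $\bar x$ satisfies $\nabla f_z(\bar x)=0$. If $F(y)\preceq F(\bar x)$ and $F(y)\ne F(\bar x)$, pseudoconvexity gives $\la\nabla f_z(\bar x),y-\bar x\ra<0$, which is impossible. Thus $\bar x$ is Pareto optimal.

For $I\subset\{1,\dots,m\}$ and an integer $r$, let $M_{I,r}$ be the set of critical pairs $(x,z)$ such that $\{i:\nabla F_i(x)\ne0\}=I$ and $\operatorname{rank}JF(x)=r$. For $i\notin I$, the function $F_i$ equals its minimum value at all these points $x$. In particular, $I=\emptyset$ gives at most one objective vector.

For $I\ne\emptyset$, apply Lemma \ref{lem:smooth}(i) to the family $(F_i)_{i\in I}$, once in each order of the two pairs, and add the results. Every point of $M_{I,r}$ then has a neighborhood in which any two pairs of $M_{I,r}$ satisfy
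\[
-\la z-z',F(x)-F(x')\ra\le2C\|F(x)-F(x')\|^2.
\]
Countably many of these neighborhoods cover $M_{I,r}$. By Lemma \ref{lem:minty}, for almost every $z$ the set $\{F(x):\nabla f_z(x)=0\}$ is countable. The cluster set of $\{x^k\}$ is connected, since the sequence is bounded and its steps tend to zero. Its image under $F$ is connected and countable, hence a single point. So $\{F(x^k)\}$ converges.

(i) At a critical pair of rank $m-1$ no gradient vanishes. Otherwise $z$ and a coordinate vector would give two independent relations among the gradients. By Lemma \ref{lem:smooth}(ii), these critical pairs are covered by the interiors of countably many windows. We also exclude the null sets of these windows, and Proposition \ref{prop:conv} applies.

(ii) At a cluster point $\bar x$ the rank is $0$ or $1$, and rank $1$ is case (i). If the rank is $0$, then $\bar x$ minimizes both objectives. Hence $\la\nabla f_z(x),x-\bar x\ra\ge0$ for all $x$, and Lemma \ref{lem:fejer} applies.

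(iii) Two distinct cluster points would have the same objective vector. Their midpoint would dominate them, contradicting Pareto optimality.
\end{proof}

\section{Expected number of iterations}

The inequality (\ref{quad}) also yields a nonasymptotic bound.

\begin{theorem}\label{thm:rate}
Assume $\bf(A_1)$. Suppose that $\operatorname{dom}F$ has diameter at most $R$, and that on this set $0\le F_i\le1$ and $\exp(\kappa F_i)$ is convex for all $i$. Put $L=1+\kappa e^\kappa$ and fix $\amax,\varepsilon>0$. There is a measurable function $T$ on $[1,2]^m$ such that every {\bf USPP} sequence with weight $z$, $e^k=0$ and $\alpha_k\le\amax$ has at most $T(z)$ steps with $\|v^k\|>\varepsilon$, and
\[
\int_{[1,2]^m}T(z)\,dz\le c_mL^m\,\frac{\amax R}{\varepsilon},
\]
where $c_m$ depends only on $m$.
\end{theorem}
\begin{proof}
The proof of (\ref{quad}) shows that it holds with this $L$ for $x,y\in\operatorname{dom}F$, $z\in[1,2]^m$ and $v\in\hat\partial f_z(x)$. Call $(x,z)$ \emph{$\eta$-critical} if $\hat\partial f_z(x)$ contains a vector of norm at most $\eta$. For two such pairs, with $\Delta=F(x)-F(x')$, (\ref{quad}) gives
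\begin{equation}\label{two}
\la z,\Delta\ra\le R\eta+L\|\Delta\|^2,\qquad-\la z',\Delta\ra\le R\eta+L\|\Delta\|^2.
\end{equation}
Put $p=8LF(x)-z$. Adding these inequalities and using (\ref{minty}) with $C=2L$, $s=1$, we obtain
\[
\|z-z'\|^2\le\|p-p'\|^2+32LR\eta.
\]

The points $p$ lie in a cube of side $9L$. Cover it by at most $(9L/h+1)^m$ cubes $Q$ of side $h=\sqrt{LR\eta}$. Let $Z_Q$ be the closure of the set of weights of the $\eta$-critical pairs with $p\in Q$. It has diameter at most $\sqrt{m+32}\,h$, so its measure is at most $\min\{1,(\sqrt{m+32}\,h)^m\}$. Let $n_\eta(z)$ count the cubes $Q$ with $z\in Z_Q$. Then
\[
\int n_\eta\le\big(10\sqrt{m+32}\,L\big)^m.
\]

Two $\eta$-critical pairs with the same $z$ and the same cube satisfy $\|\Delta\|\le\sqrt m\,h/(8L)$. By (\ref{two}), their values of $f_z$ differ by at most $(m+1)R\eta$. On the other hand, by (\ref{vk}), the values $f_z(x^{k+1})$ for the steps with $\eta/2<\|v^k\|\le\eta$ are at least $\eta^2/(8\amax)$ apart. Since $\|v^k\|\le\amax R$, such steps exist only if $\eta<2\amax R$. Their number is therefore at most
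\[
n_\eta(z)\Big(1+\frac{8(m+1)\amax R}{\eta}\Big)\le(8m+10)\,n_\eta(z)\,\frac{\amax R}{\eta}.
\]
Let $T$ be the sum of the right-hand sides over $\eta=2^i\varepsilon$, $i\ge1$.
\end{proof}

The order $\amax R/\varepsilon$ cannot be improved. It is attained, for small $\varepsilon$, by $F_i(x)=2\varepsilon x/m$ on $[0,R]$ with $x^0=R$ and $\alpha_k=\amax$.

\section{Counterexamples}

Nonconvergent gradient trajectories of general smooth functions are classical; see \cite{AMA}. We produce the same behavior from two quasiconvex objectives, first for all weights at once.

\begin{theorem}\label{thm:counter}
Consider the {\bf USPP} algorithm with $m=n=2$, $\alpha_k=1$ and $e^k=0$.
\begin{enumerate}
\item[(a)] There is a $C^\infty$ map $F:\R^2\to\R^2$ satisfying $\bf(A_1)$ with the following property. For every unit vector $z\in\R^2_{++}$, there is a nonempty open set of starting points from which every generated sequence is bounded and does not converge. Moreover $F_i=\phi_i\circ G_i$, where $G_i$ is convex, $G_i$ and $\phi_i$ are $C^\infty$, and $\phi_i'>0$ except at one point.
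\item[(b)] There is a $C^\infty$ map $F$ satisfying $\bf(A_1)$, $\bf(A_2)$ and $\bf(A_3)$ for which the same nonconvergence occurs at $z=(1,1)/\sqrt2$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: a convex function.} Write $x=(t,y)$. For $j\ge2$ put $c_j=2^{-j}$ and $\sigma_j=(-1)^j$. Fix a nonzero $C^\infty$ function $\beta\ge0$ with support in $(1,3/2)$, and let
\[
b_j(t)=\epsilon_j\beta(t/c_j),\qquad h(t,y)=\sum_jb_j(t)^2(y-\sigma_j)^2.
\]
We take the numbers $\epsilon_j>0$ small and rapidly decreasing. Then $h$ is $C^\infty$, vanishes to infinite order on $t=0$, and satisfies $h<c_j/2$ on $[0,3c_j/2]\times[-1,1]$. The terms have disjoint supports. Hence $h_y\ne0$ where $h\ne0$, and $\nabla h=0$ where $h=0$.

Let $\chi$ be a $C^\infty$ cutoff with values in $[0,1]$, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. Let $\vartheta$ be $C^\infty$ and convex, zero on $[-1,1]$, with $\vartheta''\ge1$ outside $(-2,2)$. Put
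\[
g(t,y)=e^t+\chi(y)h(t,y)+\vartheta(y).
\]
With $Y=y-\sigma_j$, the Hessian form of the $j$th term of $h$ at a vector $w$ is
\[
2(b_jw_2+2b_j'Yw_1)^2+\big(2b_jb_j''-6(b_j')^2\big)Y^2w_1^2.
\]
So for small $\epsilon_j$ we have $\nabla^2g(w,w)\ge\frac12e^tw_1^2$ when $|y|\le2$. The same bound holds for $|y|\ge2$, where the Hessian of $e^t+\vartheta(y)$ dominates that of $\chi h$. Thus $g$ is convex. Also $yg_y\ge0$ for $1\le|y|\le2$.

\emph{Step 2: a criterion for nonconvergence.} Both examples will contain a factor $\lambda>0$. We take it so small that, for all positive unit $z$, the function $f=f_z$ is at most $1/8$ on $[-1,1]^2$ and has a $\frac14$-Lipschitz gradient there. Suppose that:
\begin{enumerate}
\item[(E1)] $yf_y\ge0$ for $|t|\le1$ and $1\le|y|\le2$, and $\nabla f=0$ on $\{0\}\times[-1,1]$.
\item[(E2)] For small $t>0$ and $|y|\le1$, we have $f_y\ne0$ where $h\ne0$, and $f_t>0$ where $h=0$.
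\item[(E3)] There are intervals $J_j=[a_j-\delta_j,a_j]\subset(c_j,3c_j/2)$ such that, for large $j$, $f_t\le\delta_j$ on $[0,a_j]\times[-1,1]$ and $f_t<0$ on the set
\[
B_j=\{(t,y):t\in J_j,\ |y|\le1,\ \sigma_jy\le1/2\}.
\]
\end{enumerate}
Choose $t^*=3c_l/2$ with $l$ so large that (E2) holds for $0<t\le4t^*/3$. Note that $h=0$ for $t^*\le t\le4t^*/3$.

The set $(0,t^*]\times[-1,1]$ is invariant. Indeed, let $x^k=(t_k,y_k)$ belong to it. By (\ref{desc}) the next step has length at most $1/2$, and by (\ref{step}),
\[
x^k=x^{k+1}+\nabla f(x^{k+1}).
\]
The first part of (E1) gives $|y_{k+1}|\le1$. The second part gives $|t_{k+1}-t_k|\le|t_{k+1}|/4$, so $0<t_{k+1}\le4t_k/3$. If $t_{k+1}>t^*$, then (E2) gives $t_k>t_{k+1}$, a contradiction.

Start anywhere in this set. Cluster points are critical, so $t_k\to0$ by (E2). Hence for each large $j$ there is $k$ with $t_k>a_j\ge t_{k+1}$. At this step $f_t(x^{k+1})=t_k-t_{k+1}>0$. By (E3), $t_{k+1}\in J_j$ and $x^{k+1}\notin B_j$, that is, $\sigma_jy_{k+1}>1/2$. Thus $\limsup y_k\ge1/2$ and $\liminf y_k\le-1/2$.

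\emph{Step 3: proof of (a).} Let $\hat g=\log g$. On $[0,1]\times[-1,1]$ we have $t\le\hat g\le t+h$. Where $h=0$ on this set, $\hat g=t$ and $\hat g_t=1$. Choose $a_j$ with $b_j(a_j)>0$. By continuity, for small $\delta_j>0$ we have $[a_j-\delta_j,a_j+\delta_j]\subset(c_j,3c_j/2)$ and
\[
a_j+\delta_j<\hat g<2c_j\quad\text{on }B_j.
\]
Let $\chi_j$ be $C^\infty$ with values in $[0,1]$, equal to $1$ on $J_j$ and supported in $(c_j,a_j+\delta_j)$. Define $\psi$ and $W$ by $\psi(-\infty)=W(-\infty)=0$ and
\[
\psi'(u)=\pi(u)+\sum_jj\omega_j\chi_j(u),\qquad W'(u)=u^2\pi(u)+\sum_j\omega_j\chi_j(u).
\]
Here $\omega_j>0$, and $\pi$ is $C^\infty$, rapidly decreasing at infinity, zero at $0$ and positive elsewhere. We choose first the $\omega_j$ and then $\pi$ so small that $\psi$ and $W$ are $C^\infty$ and
\[
\psi'\le\delta_j/j\quad\text{and}\quad\pi\le\omega_j/j\qquad\text{on }[0,2c_j].
\]
Such a $\pi$ is obtained as a sum of sufficiently small bump functions. Set
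\[
F_1=\lambda\psi(\hat g),\qquad F_2=\lambda(\sup W-W(t)).
\]
These functions have the required form, with $G_1=g$ and $G_2=-t$.

Fix a unit $z\in\R^2_{++}$. Property (E1) holds because $\psi'\ge0$ and $\psi'(0)=W'(0)=0$. For $t>0$ and $|y|\le1$, we have $f_y\ne0$ where $h\ne0$. Where $h=0$,
\[
f_t=\lambda\big(z_1\psi'(t)-z_2W'(t)\big).
\]
This is positive for small $t>0$, since $W'(t)/\psi'(t)\to0$ as $t\downarrow0$. So (E2) holds.

Let $A$ bound $|\hat g_t|$ on $[-1,1]^2$. On $[0,a_j]\times[-1,1]$ we have $0\le\hat g<2c_j$, so $f_t\le\lambda A\delta_j/j$. On $B_j$ we have $\psi'(\hat g)=\pi(\hat g)\le\omega_j/j$ and $W'(t)\ge\omega_j$, so
\[
f_t\le\lambda\omega_j(A/j-z_2).
\]
For large $j$ these two bounds give (E3).

\emph{Step 4: proof of (b).} Let $J$ be a nondegenerate compact interval on which $\beta>0>\beta'$, and put $J_j=c_jJ$. Choose a $C^\infty$ function $\mu\ge0$ supported in $[0,1]$ such that
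\[
|\mu''|\le1/2,\qquad\mu'>0\text{ on }(0,1/2],\qquad\mu'<|b_jb_j'|/2\text{ on }J_j.
\]
Let $H$ be bounded and $C^\infty$, with $H'>0$ and $H(t)=e^t$ on $[-1,1]$. Set
\[
F_1=\lambda(g+\mu(t)),\qquad F_2=\lambda(\sup H-H(t)).
\]
Then $F_1$ is convex and $F_2$ is a function of $-t$ with positive derivative, so $\bf(A_1)$, $\bf(A_2)$ and $\bf(A_3)$ hold. For $z=(1,1)/\sqrt2$, on $[-1,1]\times[-2,2]$,
\[
f=\frac{\lambda}{\sqrt2}\big(\mu(t)+h(t,y)+\vartheta(y)\big)+\text{const}.
\]
Properties (E1) and (E2) are immediate. On $B_j$ we have $h_t\le-|b_jb_j'|/2$, so $f_t<0$. Finally, $f_t=o(t)$ uniformly for $|y|\le1$, while $\delta_j$ is a fixed multiple of $c_j$. This gives (E3).
\end{proof}

\section{Conclusion}

For general quasiconvex objectives, the descent constraint of the linear scalarization proximal point method cannot simply be dropped: smooth examples fail for every positive weight. For convex transformable objectives, and for two smooth pseudoconvex ones, it can be replaced by a single random choice of the weights. With probability one, every bounded sequence of the resulting method converges to a Pareto optimal point.

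One case remains open. For three or more smooth pseudoconvex objectives we have proved that the objective vectors converge. We have not proved that the iterates converge when $\bf(A_2)$ fails, no objective is strictly quasiconvex, and the Jacobian has rank below $m-1$ at every cluster point. It would also be of interest to treat nonsmooth fractional objectives, and proximal distances other than the Euclidean one.

\end{document}
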